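\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}_n}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{A Second Moment Proof of the Error Bound for Fused Spatial Point
Process Intensity Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graph fused lasso penalties allow covariate effects in a point process
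intensity to change abruptly across space. Yin and Sang (2021) stated an
error bound for the penalized Poisson composite likelihood estimator, and
argued for it through a central limit theorem for mixing point processes, a
projection argument and a sub-Gaussian maximal inequality. We replace all
three by one variance calculation. The proof needs no mixing condition and no
moments beyond the second, and it applies to every graph and every tuning
parameter. The original statement requires a correction, since its right side
can vanish. For the log-linear composite likelihood analyzed in the original
proof, we obtain the stated bound whenever its right side is at least of the
order of the reciprocal area of the domain, and we show that the bound is
false in all other cases. An example shows that it does not carry over to the
quadrature fit with a free coefficient at every data and dummy point.
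\end{abstract}

\begin{keyword}
Composite likelihood, Error bound, Fused lasso, Increasing domain, Spatial
point process.
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Maps of crimes, road accidents and trees are often studied by regressing the
log intensity of events on spatial covariates. Over a large region the
regression coefficients need not be constant, and they may jump from one
district to the next. It is then natural to estimate them under a penalty
that fuses neighboring values, and to ask how fast the error decreases as the
region grows.

For constant coefficients, the theory is well developed. The Poisson
likelihood yields an unbiased estimating equation even when the process is
not Poisson \citep{waagepetersen2007}, and asymptotic normality has been
established for weighted and regularized versions
\citep{guan2010,thurman2015}. Following \citet{fan2001},
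\citet{choiruddin2018} derived convergence rates for penalties that act on
each coefficient separately, and \citet{choiruddin2017} let the number of
covariates diverge. These results do not cover graph penalties.

For varying coefficients, \citet{wang2016} bounded the error of graph
penalized least squares by means of the pseudo inverse of the difference
operator, and \citet{li2019} used fusion to find clusters of regression
coefficients. \citet{yin2021} brought this approach to point patterns with
their varying coefficient log-linear intensity (SVCI) model. A related
estimator, with a fused baseline and constant slopes, was analyzed by
\citet{cheng2023}. The main theoretical result of \citet{yin2021} is the
error bound in their Theorem~1, and theirs is the only argument for it that
we know. It moves the score through the pseudo inverse of the incidence
matrix, applies H\"older's inequality, replaces the score by its normal limit
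under strong mixing, and ends with a maximal inequality.

In this paper, we show that these four steps can be removed. Their purpose is
to let the penalty absorb the noise. But the assumed curvature of the
likelihood already absorbs it, at the cost of the squared Euclidean norm of
the score, and by Campbell's formula this cost has mean $O(|D_n|^{-1})$ on a
domain $D_n$. The only property of the penalty that we need is that it is
nonnegative. The ingredients are classical. We share with \citet{yin2021} the
Taylor expansion and the basic inequality \citep{buhlmann2011}. Weighing
curvature against the Euclidean norm of the score is the idea behind the
rates of \citet{fan2001} and \citet{choiruddin2018}, the latter being the
work closest to ours in method; see also \citet[Section~3.1]{li2015}. Our
contribution is to show that this idea suffices for the fused estimator, and
to determine exactly when the stated bound holds. The second task is
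necessary because the bound is false as printed.

Section~\ref{sec:background} recalls the moment formulas that we use.
Section~\ref{sec:SVCI} describes the model, Section~\ref{sec:theory} states
the results, and Section~\ref{sec:conclusion} discusses their scope. The
proofs and the treatment of quadrature are in the Appendix. References to
\citet{yin2021} follow the arXiv version.

\section{Preliminaries}\label{sec:background}

\subsection{Spatial Point Processes}

Let $\bfX$ be a point process observed on a bounded set $D\subset\bbR^2$ of
area $|D|$. Write $\rho$ for its intensity, $\rho^{(2)}$ for its second order
product density, and $G_k$ for its $k$-th factorial cumulant density, so that
$G_2(u,v)=\rho^{(2)}(u,v)-\rho(u)\rho(v)$. For a bounded function $f$, put
\[
T(f)=\sum_{u\in\bfX\cap D}f(u)-\int_D f(u)\rho(u)\,du .
\]
Campbell's formulas \citep{moller2004} say that sums over points, and over
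pairs of distinct points, have as their means the integrals against $\rho$
and $\rho^{(2)}$. Hence $ET(f)=0$ and, on expanding the square,
\begin{equation}\label{eq:var}
ET(f)^2=\int_D f(u)^2\rho(u)\,du+\int_D\int_D f(u)f(v)G_2(u,v)\,du\,dv .
\end{equation}

\subsection{Composite Likelihoods}

For a log-linear model $\rho(u;\bbeta)=\exp\{\bfx(u)^T\bbeta\}$ with a
nonrandom design $\bfx(u)$, the Poisson based composite log-likelihood is
\begin{equation}\label{eq:PL}
\ell(\bbeta)=\sum_{u\in\bfX\cap D}\bfx(u)^T\bbeta-\int_D\rho(u;\bbeta)\,du .
\end{equation}
This is the function that \citet{yin2021} expand in the proof of their
theorem, and it is the one we study. Their estimator is defined through a
quadrature approximation, which their proof identifies with \eqref{eq:PL}.
Appendix~\ref{app:quad} gives a case in which the identification is exact and
one in which it fails.

\section{Methodology}\label{sec:model}

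\subsection{Spatially Varying Coefficient Models}\label{sec:SVCI}

In the SVCI model, each of the $p$ covariates in $\bfz(u)$ has one
coefficient at each of the $M$ vertices of a simple graph. The coefficients
are stacked in $\bbeta\in\bbR^{Mp}$. If vertex $j$ represents a cell $A_j$ of
a partition of the domain, the model is log-linear with
\[
\bfx(u)=\bfz(u)\otimes
\big(\mathbf{1}_{A_1}(u),\ldots,\mathbf{1}_{A_M}(u)\big)^T .
\]
Our results hold for any design $\bfx(u)\in\bbR^{Mp}$. Let $H$ be block
diagonal with $p$ copies of the incidence matrix of the graph, so that
$H\bbeta$ lists the differences of coefficients across edges. On a domain
$D_n$, the estimator $\hb$ is a minimizer of the convex function
\[
Q_n(\bbeta)=U_n(\bbeta)+\lambda\|H\bbeta\|_1,\qquad
U_n(\bbeta)=-\ell(\bbeta)/|D_n|,\qquad \lambda\ge0 .
\]

\subsection{Theoretical analysis}\label{sec:theory}

We work with increasing domains and use the following notation.
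\begin{itemize}
\item $\bbeta^0$ is the true parameter, $\rho(u)=\rho(u;\bbeta^0)$, and $\cN$
is the closed Euclidean ball of a fixed radius $\delta>0$ about $\bbeta^0$.
\item $\bfS_n=\nabla U_n(\bbeta^0)$. Its $j$-th coordinate is
$-T(x_j)/|D_n|$.
\item $\bfB_n=\bfB_n(\bbeta^0)$ and $\bfC_n$ are the $Mp\times Mp$ matrices
given by
\begin{align*}
\bfB_n(\bbeta)&=\int_{D_n}\bfx(u)\bfx(u)^T\rho(u;\bbeta)\,du
=|D_n|\nabla^2U_n(\bbeta),\\
\bfC_n&=\int_{D_n}\int_{D_n}\bfx(u)\bfx(v)^TG_2(u,v)\,du\,dv .
\end{align*}
\citet{yin2021} write $\bfz$ for $\bfx$ here. The stacked design is required
by their use of $\bfB_n(\bbeta)$ as the Hessian and by the matrix product
defining $M^*$ below.
\item $\nu_{\min}$ is the smallest eigenvalue.
\end{itemize}

The design, the graph, $M$ and $\bbeta^0$ may depend on $n$, but constants do
not. The conditions are those of \citet{yin2021}, with the same numbering and
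with the quantifiers written out.

\begin{assumption}\label{as:1}
$D_n=nD_1$, where $D_1\subset[0,1]^2$ has positive area.
\end{assumption}

\begin{assumption}\label{as:2}
The strong mixing coefficient $\alpha(q;k)$, for convex sets of area at most
$q$ and their translates at distance at least $k$, satisfies
$\sup_q\alpha(q;k)/q=O(k^{-\epsilon})$ with $\epsilon>2$.
\end{assumption}

\begin{assumption}\label{as:3}
There are $c,C>0$ such that, on $D_n$, $\rho(u;\bbeta)\ge c$ for
$\bbeta\in\cN$, $\rho^{(2)}\le C$, and
$\sup_{u_1}\int_{D_n^{k-1}}|G_k(u_1,\ldots,u_k)|\,du_2\cdots du_k\le C$ for
$k=2,3,4$.
\end{assumption}

\begin{assumption}\label{as:4}
$\liminf_n\nu_{\min}\{|D_n|^{-1}(\bfB_n+\bfC_n)\}>0$.
\end{assumption}

\begin{assumption}\label{as:5}
With probability tending to one, $\hb$ exists and lies in $\cN$. For each
$\bbeta\in\cN$, $\liminf_n\nu_{\min}\{|D_n|^{-1}\bfB_n(\bbeta)\}>0$.
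\end{assumption}

We never use Assumption~\ref{as:2}, and we have dropped an unneeded
continuity condition from Assumption~\ref{as:3}. The original gives no range
for $\bbeta$ in the lower bound on $\rho(u;\bbeta)$, and we take it to be
$\cN$. For bounded covariates, a lower bound at $\bbeta^0$ alone implies this.

Put
\[
a_n=M^*|D_n|^{-1/2}\sqrt{\log Mp},\qquad r_n=a_n\|H\bbeta^0\|_1 .
\]
Theorem~1 of \citet{yin2021} asserts that, under Assumptions 1--5 and for
$\lambda=O(a_n)$,
\begin{equation}\label{eq:YS}
\|\hb-\bbeta^0\|_2^2=O_{\bbP}(r_n).
\end{equation}
There $M^*$ is the largest column norm of
$(\bfB_1+\bfC_1)^{1/2}(I-H^\dagger H)H^\dagger$, with $H^\dagger$ the
Moore--Penrose inverse. This matrix is zero, because
$H^\dagger HH^\dagger=H^\dagger$; presumably
$(\bfB_1+\bfC_1)^{1/2}H^\dagger$ was intended. Even after that repair,
\eqref{eq:YS} claims that spatially constant coefficients are estimated
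without error. So that nothing depends on the repair chosen, we let $M^*$ be
any nonnegative number, possibly varying with $n$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:1}, \ref{as:3} (for $k=2$ only) and
\ref{as:5} hold. For every $\lambda\ge0$, which may depend on $n$ and on the
data,
\begin{equation}\label{eq:main}
\|\hb-\bbeta^0\|_2^2=O_{\bbP}\big(|D_n|^{-1}+\lambda\|H\bbeta^0\|_1\big).
\end{equation}
In particular, \eqref{eq:YS} holds for every $\lambda=O(a_n)$ provided that
\begin{equation}\label{eq:nondeg}
\liminf_{n\to\infty}|D_n|\,r_n>0 .
\end{equation}
If $\lambda=O(a_n)$ and $|D_n|r_n\to\infty$, there is a constant $K$ such
that $\|\hb-\bbeta^0\|_2^2\le Kr_n$ with probability tending to one.
\end{theorem}

Appendix~\ref{app:main} contains the whole proof. When $M^*$, $H$ and
$\bbeta^0$ are fixed, \eqref{eq:nondeg} says only that $r_n$ is not zero, and
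then $|D_n|r_n\to\infty$. The next result, which is not used in that proof,
shows that \eqref{eq:nondeg} excludes no case in which \eqref{eq:YS} is true.

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{as:1} and \ref{as:3}--\ref{as:5}, there is $c_0>0$
such that, for every choice of $\lambda$,
\[
\liminf_{n\to\infty}
\bbP\big(\|\hb-\bbeta^0\|_2^2\ge c_0|D_n|^{-1}\big)\ge\frac1{12}.
\]
Consequently \eqref{eq:YS} fails whenever \eqref{eq:nondeg} fails.
\end{theorem}

We close with two consequences. The first is the cluster detection result in
Corollary~1 of \citet{yin2021}, with the size of the jumps made explicit. The
second improves the order of the squared error from $|D_n|^{-1/2}$ to
$|D_n|^{-1}$ when $M^*$, $H$ and $\bbeta^0$ are fixed and $\lambda=O(a_n)$.

\begin{corollary}\label{cor}
Let the assumptions of Theorem~\ref{thm:main} hold.
\begin{enumerate}
\item[(i)] Suppose that $\lambda\|H\bbeta^0\|_1\to0$ and that the nonzero
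entries of $H\bbeta^0$ have absolute value at least a constant $\Delta>0$.
With probability tending to one, the entries of $H\hb$ of absolute value less
than $\Delta/2$ are exactly those at which $H\bbeta^0$ vanishes.
\item[(ii)] $\|\hb-\bbeta^0\|_2^2=O_{\bbP}(|D_n|^{-1}+\lambda^2)$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:lower} and Corollary~\ref{cor} are proved in
Appendix~\ref{app:other}.

\section{Conclusion}\label{sec:conclusion}

We have derived the SVCI error bound from Taylor's formula, a variance
identity and Markov's inequality, and have identified the condition under
which it is valid. The argument puts no lower bound on $\lambda$, whereas the
original one needs $\lambda$ to dominate the transformed score. It uses the
domain only through its measure, so it applies equally to linear networks of
growing total length.

The proof is short because Assumption~\ref{as:5} is strong. We did not
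restrict the number of vertices, but the assumptions themselves force it to
stay bounded, as \eqref{eq:trace} shows. For graphs that grow with the number
of points, the penalty must control the noise, and a useful theory will need
a weaker curvature condition and a differently scaled bound. We have not
attempted that here.

\section*{Appendix}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proof of Theorem 1}\label{app:main}

We first read off three constants from the assumptions.

\begin{lemma}\label{lem}
There are constants $R,Z,\kappa>0$ such that $\rho(u)\le R$ and
$\|\bfx(u)\|_2\le Z$ on $D_n$ and, for large $n$,
$\nabla^2U_n\succeq\kappa I$ on $\cN$.
\end{lemma}

\begin{proof}
Averaging $\rho(u)\rho(v)=\rho^{(2)}(u,v)-G_2(u,v)$ over $v\in D_n$ gives
$c\rho(u)\le C+C/|D_1|$, which provides $R$. If $\bfx(u)\ne0$, the lower
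bound at $\bbeta=\bbeta^0-\delta\bfx(u)/\|\bfx(u)\|_2$ gives
$c\le R\exp\{-\delta\|\bfx(u)\|_2\}$, which provides $Z$. Finally,
$\rho(u;\bbeta)\ge(c/R)\rho(u)$ on $\cN$, so
$\bfB_n(\bbeta)\succeq(c/R)\bfB_n$, and the eigenvalue condition of
Assumption~\ref{as:5} at $\bbeta^0$ provides $\kappa$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Summing \eqref{eq:var} over the coordinates of $\bfx$ gives
\begin{equation}\label{eq:score}
E\|\bfS_n\|_2^2=\frac{1}{|D_n|^{2}}
\Big\{\int\|\bfx\|_2^2\,\rho+\iint\bfx(u)^T\bfx(v)G_2(u,v)\Big\}
\le\frac{Z^2(R+C)}{|D_n|}.
\end{equation}
Let $\bbeta=\bbeta^0+\bfh\in\cN$. Use Taylor's formula, discard the term
$\lambda\|H\bbeta\|_1\ge0$, and complete the square:
\begin{equation}\label{eq:key}
\begin{aligned}
Q_n(\bbeta)-Q_n(\bbeta^0)
&\ge\bfS_n^T\bfh+\frac\kappa2\|\bfh\|_2^2-\lambda\|H\bbeta^0\|_1\\
&\ge\frac\kappa4\|\bfh\|_2^2-\frac1\kappa\|\bfS_n\|_2^2
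-\lambda\|H\bbeta^0\|_1 .
\end{aligned}
\end{equation}
The left side is at most zero at $\hb$. Thus, on the event $\hb\in\cN$, whose
probability tends to one,
\[
\|\hb-\bbeta^0\|_2^2\le\frac{4}{\kappa^2}\|\bfS_n\|_2^2
+\frac4\kappa\lambda\|H\bbeta^0\|_1 .
\]
Markov's inequality and \eqref{eq:score} now give \eqref{eq:main}. If
$\lambda=O(a_n)$, then $\lambda\|H\bbeta^0\|_1=O(r_n)$, and \eqref{eq:nondeg}
means that $|D_n|^{-1}=O(r_n)$. This gives \eqref{eq:YS}. The last assertion
follows from $\bbP(\|\bfS_n\|_2^2>r_n)\le Z^2(R+C)/(|D_n|r_n)$.
\end{proof}

\section{Proofs of Theorem 2 and Corollary 1}\label{app:other}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Let $\bfe\in\bbR^{Mp}$ be a unit vector with equal entries, and put
$f=\bfe^T\bfx$, $T=T(f)$ and $\bfh=\hb-\bbeta^0$. Since $H\bfe=0$, the
penalty is constant in the direction $\bfe$. Therefore
$\bfe^T\nabla U_n(\hb)=0$, that is,
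\[
T=\int_{D_n}f(u)\rho(u)\big[\exp\{\bfx(u)^T\bfh\}-1\big]\,du .
\]
By Lemma~\ref{lem}, either $\|\bfh\|_2>1$ or $|T|\le K_1|D_n|\|\bfh\|_2$,
where $K_1=RZ^2\exp(Z)$.

By \eqref{eq:var} and Assumption~\ref{as:4},
$\sigma^2=ET^2=\bfe^T(\bfB_n+\bfC_n)\bfe\ge c_1|D_n|$ for some $c_1>0$ and
all large $n$. The relation between ordinary and factorial cumulants
\citep[Chapter~5]{daley2003} expresses the fourth cumulant of $T$, with
$f_i=f(u_i)$, as
\begin{align*}
ET^4-3\sigma^4={}&\int_{D_n}f_1^4\rho
+\int_{D_n^2}(4f_1^3f_2+3f_1^2f_2^2)G_2\\
&+6\int_{D_n^3}f_1^2f_2f_3G_3+\int_{D_n^4}f_1f_2f_3f_4G_4 .
\end{align*}
This is $O(|D_n|)=o(\sigma^4)$ by Assumption~\ref{as:3} and $|f|\le Z$. For
the event $F=\{T^2\ge\sigma^2/2\}$, the Cauchy--Schwarz inequality gives the
Paley--Zygmund bound
\[
\sigma^4/4\le\{E(T^2\mathbf{1}_F)\}^2\le\bbP(F)\,ET^4,
\]
so $\liminf_n\bbP(F)\ge1/12$. On $F$, whenever $\hb$ exists,
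$\|\bfh\|_2^2\ge\min\{1,c_1/(2K_1^2|D_n|)\}$. We may therefore take
$c_0=c_1/(2K_1^2)$. If $|D_n|r_n\to0$ along a subsequence, then for every $K$
we eventually have $Kr_n<c_0/|D_n|$ along it, and \eqref{eq:YS} fails.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
Put $\bfh=\hb-\bbeta^0$. Part (i) holds because
$\|H\bfh\|_\infty\le\sqrt2\|\bfh\|_2$, which tends to zero in probability by
\eqref{eq:main}. For (ii), Lemma~\ref{lem} gives
\begin{equation}\label{eq:trace}
\kappa Mp\le\operatorname{tr}\nabla^2U_n(\bbeta^0)\le Z^2R .
\end{equation}
So $H$ has bounded size, and $\|H\bfh\|_1\le L\|\bfh\|_2$ for a constant $L$.
In the first line of \eqref{eq:key}, bound the change in the penalty below by
$-\lambda L\|\bfh\|_2$ instead. This yields
$\|\bfh\|_2\le2(\|\bfS_n\|_2+L\lambda)/\kappa$ when $\hb\in\cN$, and
\eqref{eq:score} finishes the proof.
\end{proof}

The assumptions can be met. First, the requirement $\hb\in\cN$ is automatic
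when $\lambda\|H\bbeta^0\|_1\to0$, by the usual convexity argument
\citep{hjort1993}. Indeed, \eqref{eq:score} and \eqref{eq:key} were derived
without it. They show that, with probability tending to one,
$Q_n>Q_n(\bbeta^0)$ on the boundary of $\cN$, and hence outside $\cN$. Now
take a Poisson process on $[0,n]^2$ with $p=1$ and $\bfz=1$, and let the two
triangles on either side of the diagonal be the cells, joined by an edge.
Assumptions 1--5 hold for every fixed $\bbeta^0$ and every $\lambda\to0$. By
Theorem~\ref{thm:lower}, this example refutes \eqref{eq:YS} with the printed
$M^*$, and the case $\bbeta^0=0$ refutes it with the repaired $M^*$.

\section{Quadrat Scheme}\label{app:quad}

The scheme of \citet{berman1992} replaces the integral in \eqref{eq:PL} by
$\sum_iv_i\rho(u_i;\bbeta)$, a sum over data and dummy points whose weights
in each quadrat add up to its area. If $\bfx$ is constant on quadrats, as for
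pixel covariates with cells made of pixels, the sum equals the integral and
our results apply unchanged.

In their computations, \citet{yin2021} instead give every data and dummy
point its own coefficients, so that $M\to\infty$. The Hessian of this loss at
$\bbeta^0$ has trace $|D_n|^{-1}\sum_iv_i\|\bfz(u_i)\|_2^2\rho(u_i)$, which
is bounded when $\bfz$ and $\rho$ are. Its smallest eigenvalue is then
$O(1/M)$, so the curvature used in their proof and in ours is absent. One
might try to keep the theorem by reading Assumptions 3--5 location by
location, with $p\times p$ matrices built from $\bfz$ and with each fitted
coefficient within $\delta$ of the truth. The following example shows that
\eqref{eq:YS} is then false, even with the repaired $M^*$ and with
$H\bbeta^0\ne0$.

Let $p=1$ and $\bfz=1$, and fix $0<\eta<\delta$. Let $\bfX$ be Poisson on
$[0,n]^2$ with log intensity $\eta\mathbf{1}\{s>t\}$ at $u=(s,t)$. Use unit
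squares as quadrats. The number $m$ of data points satisfies
$m/n^2\to\mu=\{1+\exp(\eta)\}/2$ in probability, and $M=m+n^2$. Join all the
points in a chain, in increasing order of $s-t$, so that
$\|H\bbeta^0\|_1=\eta$ for $n\ge2$. The $j$-th column of $H^\dagger$ is a
centered unit step, of squared norm $j(M-j)/M$, and $\bfB_1+\bfC_1=\mu$.
Hence, with probability tending to one, $M^*$ is of order $n$, and $a_n$ and
$r_n$ are of order $\sqrt{\log n}$. Take $\lambda=a_n$.

The loss is $n^{-2}\sum_i\{v_i\exp(\beta_i)-d_i\beta_i\}$, where $d_i=1$ at
data points and $d_i=0$ at dummy points. Among constant vectors it has the
unique minimizer $b\mathbf{1}$, with $b=\log(m/n^2)$. Its gradient $\bfg$
there satisfies $\sum_ig_i=0$ and $\|\bfg\|_1\le2m/n^2$. Since
$|\beta_i-\beta_1|\le\|H\bbeta\|_1$, convexity shows that the penalized loss
at $\bbeta$ exceeds its value at $b\mathbf{1}$ by at least
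\[
\sum_ig_i(\beta_i-\beta_1)+\lambda\|H\bbeta\|_1
\ge(\lambda-2m/n^2)\|H\bbeta\|_1 .
\]
As $\lambda\to\infty$ in probability, $\hb=b\mathbf{1}$ with probability
tending to one. Moreover $b\to\log\mu\in(0,\eta)$ in probability. Every
coordinate of the error is thus smaller than $\delta$ in absolute value, so
the assumptions hold in the sense just described. But every coordinate is
also bounded away from zero. Therefore $\|\hb-\bbeta^0\|_2^2$ is of order
$n^2$, while $r_n$ is of order $\sqrt{\log n}$.

\begin{thebibliography}{99}

\bibitem[Berman and Turner(1992)]{berman1992}
Berman, M., Turner, T.R., 1992. Approximating point process likelihoods with
GLIM. Applied Statistics 41, 31--38.

\bibitem[B\"uhlmann and van de Geer(2011)]{buhlmann2011}
B\"uhlmann, P., van de Geer, S., 2011. Statistics for High-Dimensional Data.
Springer.

\bibitem[Cheng et~al.(2023)]{cheng2023}
Cheng, S., Wakefield, J., Shojaie, A., 2023. Semi-parametric inference for
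doubly stochastic spatial point processes: an approximate penalized Poisson
likelihood approach. arXiv:2306.06756.

\bibitem[Choiruddin et~al.(2017)]{choiruddin2017}
Choiruddin, A., Coeurjolly, J.-F., Letu\'e, F., 2017. Spatial point processes
intensity estimation with a diverging number of covariates. arXiv:1712.09562.

\bibitem[Choiruddin et~al.(2018)]{choiruddin2018}
Choiruddin, A., Coeurjolly, J.-F., Letu\'e, F., 2018. Convex and non-convex
regularization methods for spatial point processes intensity estimation.
Electronic Journal of Statistics 12, 1210--1255.

\bibitem[Daley and Vere-Jones(2003)]{daley2003}
Daley, D.J., Vere-Jones, D., 2003. An Introduction to the Theory of Point
Processes, Volume I, 2nd ed. Springer.

\bibitem[Fan and Li(2001)]{fan2001}
Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood
and its oracle properties. Journal of the American Statistical Association
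96, 1348--1360.

\bibitem[Guan and Shen(2010)]{guan2010}
Guan, Y., Shen, Y., 2010. A weighted estimating equation approach for
inhomogeneous spatial point processes. Biometrika 97, 867--880.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort, N.L., Pollard, D., 1993. Asymptotics for minimisers of convex
processes. Technical report, available as arXiv:1107.3806.

\bibitem[Li and Sang(2019)]{li2019}
Li, F., Sang, H., 2019. Spatial homogeneity pursuit of regression
coefficients for large datasets. Journal of the American Statistical
Association 114, 1050--1062.

\bibitem[Li et~al.(2015)]{li2015}
Li, Y.-H., Hsieh, Y.-P., Zerbib, N., Cevher, V., 2015. A geometric view on
constrained M-estimators. arXiv:1506.08163.

\bibitem[M{\o}ller and Waagepetersen(2004)]{moller2004}
M{\o}ller, J., Waagepetersen, R.P., 2004. Statistical Inference and
Simulation for Spatial Point Processes. Chapman and Hall/CRC.

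\bibitem[Thurman et~al.(2015)]{thurman2015}
Thurman, A.L., Fu, R., Guan, Y., Zhu, J., 2015. Regularized estimating
equations for model selection of clustered spatial point processes.
Statistica Sinica 25, 173--188.

\bibitem[Waagepetersen(2007)]{waagepetersen2007}
Waagepetersen, R.P., 2007. An estimating function approach to inference for
inhomogeneous Neyman--Scott processes. Biometrics 63, 252--258.

\bibitem[Wang et~al.(2016)]{wang2016}
Wang, Y.-X., Sharpnack, J., Smola, A.J., Tibshirani, R.J., 2016. Trend
filtering on graphs. Journal of Machine Learning Research 17(105), 1--41.

\bibitem[Yin and Sang(2021)]{yin2021}
Yin, L., Sang, H., 2021. Fused spatial point process intensity estimation
with varying coefficients on complex constrained domains. arXiv:2102.11157.

\end{thebibliography}
\end{document}
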